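# On the Minimax Rate of Heterogeneous Federated Learning with Adaptive Pruning and Arbitrary Coverage Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Resource-limited clients in Federated Learning (FL) often train pruned copies of a global model. Known nonconvex guarantees for arbitrary adaptive pruning depend on the minimum coverage index and on the average squared norm of the iterates, which they leave uncontrolled. We prove a guarantee that depends only on the initial model and needs no gradient bound. It replaces the minimum coverage index by a fractional cover of the parameters by the clients. We also prove a lower bound for all randomized algorithms. For every coverage pattern, it matches our statistical and pruning terms up to an absolute constant. If each parameter is guaranteed to reach $\Gamma\le N/2$ of $N$ clients, all terms match. In particular, the unavoidable error is of first order in the relative pruning error $\delta$, although earlier bounds display $\delta^2$.

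## 1 Introduction

In heterogeneous FL, each client trains a submodel that fits its resources, and the submodels may change every round. Zhou, Lan, Venkataramani and Ding [1, 2] analyzed this scheme for arbitrary masks. Consider $N$ clients, $Q$ rounds and $T$ local steps. Suppose that each parameter reaches at least $\Gamma$ clients and that pruning changes the model by at most a fraction $\delta$ of its norm. Assuming bounded gradients, their main theorem bounds the average squared gradient of an $L$-smooth loss by vanishing terms plus

$$\frac{3L^2\delta^2N}{\Gamma}\cdot\frac1Q\sum_q\mathbb E\|\theta_q\|^2. \tag{1}$$

Deng et al. [3] point out that such a bound can be vacuous, since nothing controls the iterates $\theta_q$. The bound also leaves open whether $\Gamma$ is the right measure of coverage, and whether another algorithm could do better.

We answer these questions. Let $R$ bound the initial norm, $\Delta$ the initial suboptimality, and $\sigma^2$ the gradient variance. For $\Gamma\le N/2$, the best achievable value of $\mathbb E\|\nabla F\|^2$ is, up to absolute constants,

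$$\min\left\{L\Delta,\ \frac{L\Delta}{Q}+\frac{\sigma}{\Gamma}\sqrt{\frac{NL\Delta}{TQ}}+\delta\sqrt{\frac N\Gamma}\,L\Delta+\delta^2\frac N\Gamma L^2R^2\right\}. \tag{2}$$

This is one case of a result for general coverage patterns. Our contributions are as follows.

- We prove a convergence bound with no iterate norms, no bounded gradients and no bounded domain. It covers the algorithm of [1].
- We weight clients by a fractional cover. This can reduce the coverage constants of [1, 2] by a factor of order $N$.
- We prove that, for every coverage pattern, the resulting trade-off between sampling noise and pruning error is optimal among all randomized algorithms.

## 2 Background

**Standard Federated Learning.** The clients minimize a weighted average $F$ of their losses $F_n:\mathbb R^d\to\mathbb R$. Client $n$ can compute stochastic gradients $g_n(\theta,\xi)$. As in the main theorem of [1], we treat the IID setting, in which each $g_n$ is unbiased for $\nabla F$. Remark 4 covers non-IID data.

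**Model Pruning.** In round $q$, a policy assigns client $n$ a mask $m_{q,n}\in\{0,1\}^d$. The client can use only models supported on this mask, and sees only the corresponding gradient entries. The policy may depend on $q$, on $\theta_q$ and on the past. We write $\mathcal N_q^{(i)}$ for the set of clients holding parameter $i$.

## 3 Related Work

**FL with Heterogeneous Models.** The closest results are [1, 2]. Wang et al. [4] analyze arbitrarily assigned submodels. FIARSE [5] allows partial participation, and CA-HFP [6] derives a curvature-based pruning rule. The bounds in [5, 6] retain a pruning error evaluated along the trajectory. For nonconvex losses, Deng et al. [3] prove stationarity for a masked objective. Transferring this to $F$ brings back the iterate norm.

**Training with Pruned Iterates.** A term like (1) appears for a single worker in Lin et al. [7]. Khaled and Richtárik [8] bound the error without reference to the trajectory, for strongly convex losses and unbiased compression. Shulgin and Richtárik [9] exhibit an irreducible bias of subnetwork training on quadratics. Our descent step follows the usual analysis of biased SGD [10], with separate local and server step sizes as in [11].

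**Lower Bounds.** We borrow chain functions from Carmon et al. [12] and randomly revealed links from Arjevani et al. [13]. Distributing links among machines and counting progress per round come from [14, 15]. Shyam and Bullins [16] prove lower bounds for oracles with bounded bias. Our oracles are unbiased, so all bias must be produced by admissible masks. The new ingredients are a construction that achieves this and a duality argument that fits it to each coverage pattern.

## 4 Our Main Results

### 4.1 FL with Cover-Weighted Aggregation

A *coverage pattern* is a nonempty family $\mathcal H$ of nonempty subsets of $[N]$. We will require each parameter to be held by all clients in some member of $\mathcal H$. The condition of [1], that the minimum coverage index is at least $\Gamma$, is the pattern of all $\Gamma$-subsets.

A *fractional cover* is a vector $\lambda\in[0,\infty)^N$ with $\sum_{n\in S}\lambda_n\ge1$ for every $S\in\mathcal H$. It defines diagonal matrices

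$$(W_{q,n})_{ii}=\frac{\lambda_n\,m_{q,n}^{(i)}}{\sum_{k\in\mathcal N_q^{(i)}}\lambda_k}.$$

> **Algorithm 1.** Input: a cover $\lambda$, step sizes $\gamma,\eta>0$, and $\theta_0=\theta_{\rm in}$.
>
> For $q=0,\dots,Q-1$:
> 1. Obtain the masks and set $\theta_{q,n,0}=\theta_q\odot m_{q,n}$.
> 2. For $t=0,\dots,T-1$, client $n$ sets $\theta_{q,n,t+1}=\theta_{q,n,t}-\gamma\, g_n(\theta_{q,n,t},\xi_{q,n,t})\odot m_{q,n}$.
> 3. Set $\theta_{q+1}=\theta_q+\frac{\eta}{\gamma T}\sum_nW_{q,n}(\theta_{q,n,T}-\theta_{q,n,0})$.
>
> Output one of $\theta_0,\dots,\theta_{Q-1}$ uniformly at random.

**Remark 1.** The choice $\lambda_n=1/\Gamma$, $\eta=\gamma T$ is exactly the algorithm of [1]. Other choices change only the server's computation.

### 4.2 Notations and Assumptions

Fix $L,\Delta,\sigma>0$, $R\ge0$ and $\delta_1,\dots,\delta_N\in(0,1]$. All norms are Euclidean.

**Assumption 1 (Smoothness and Initialization).** $\nabla F$ is $L$-Lipschitz, $F(\theta_{\rm in})-\inf F\le\Delta$, and $\|\theta_{\rm in}\|\le R$.

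**Assumption 2 (Pruning and Coverage).** In every round, $\|\theta_q-\theta_q\odot m_{q,n}\|\le\delta_n\|\theta_q\|$ for each $n$, and each $\mathcal N_q^{(i)}$ contains a member of $\mathcal H$.

**Assumption 3 (Gradient Noise).** Each query uses a fresh independent sample. For all $n$ and $\theta$, we have $\mathbb E g_n(\theta,\xi)=\nabla F(\theta)$ and $\mathbb E\|g_n(\theta,\xi)-\nabla F(\theta)\|^2\le\sigma^2$.

For a probability distribution $\pi$ on $\mathcal H$, let

$$\kappa_n(\pi)=\min\big\{\delta_n^2,\ \pi\{S:n\notin S\}\big\}.$$

For a cover $\lambda$, define

$$\tau=\sum_n\lambda_n,\qquad V=\frac{\|\lambda\|^2\sigma^2}{T},\qquad B^2=B(\lambda)^2=\max_\pi\sum_n\lambda_n\kappa_n(\pi).$$

Here $V$ measures the sampling noise after aggregation and $B$ the relative pruning error.

### 4.3 Convergence Analysis

The proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\eta\le1/(4L)$ and $\gamma\le1/(5LT\sqrt\tau)$. Put*

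$$E_0=\frac{\Delta}{\eta Q}+L\eta V+3\tau L^2\gamma^2T\sigma^2.$$

*Then Algorithm 1 satisfies*

$$\frac1Q\sum_{q<Q}\mathbb E\|\nabla F(\theta_q)\|^2\le3E_0+\frac{3L^2B^2}{Q}\sum_{q<Q}\mathbb E\|\theta_q\|^2. \tag{3}$$

*If also $B\le1$ and $LB\eta Q\le1/4$, then*

$$\frac1Q\sum_{q<Q}\mathbb E\|\nabla F(\theta_q)\|^2\le6E_0+9L^2B^2R^2. \tag{4}$$

**Remark 2. Comparison with [1].** Take the algorithm of Remark 1 with $\delta_n=\delta$, $\gamma=1/\sqrt{TQ}$ and $Q\ge25L^2TN/\Gamma$. Then $B^2\le\delta^2N/\Gamma$, so the last term of (3) is at most (1), and

$$3E_0=\frac{3\Delta+3LN\sigma^2/\Gamma^2}{\sqrt{TQ}}+\frac{9L^2N\sigma^2}{\Gamma Q}.$$

This recovers the bound of [1, Theorem 1], with $3\sigma^2$ in place of its bound on squared gradients.

**Remark 3. Removing the iterate norm.** Pruning error grows with $\|\theta_q\|$ and can in turn increase $\|\theta_q\|$. Limiting the total step length $\eta Q$ to $1/(4LB)$ controls this feedback. The cost is a term of order $BL\Delta$, which Theorem 2 shows to be necessary.

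**Remark 4. Non-IID data.** Suppose each $F_n$ is $L$-smooth and Assumption 3 holds with $F_n$ in place of $F$. Suppose also that $\|\nabla F_n-\nabla F\|\le\zeta$ and $\|\sum_nW_{q,n}\nabla F_n(\theta_q)-\nabla F(\theta_q)\|\le\bar\zeta$. Then Theorem 1 holds after replacing $(B,\tau)$ by $(\sqrt2B,4\tau)$ and then adding $\bar\zeta^2+12\tau L^2\gamma^2T^2\zeta^2$ to $E_0$. We do not claim that this extension is optimal.

We now compare Algorithm 1 with general algorithms. A general algorithm may be randomized, and knows $\theta_{\rm in}$ and all problem parameters.

- In round $q$ it chooses any $\theta_q$ and observes the masks.
- Each client makes $T$ successive queries at arbitrary points $\theta$ supported on its mask, receiving $g_n(\theta,\xi)\odot m_{q,n}$. A query may depend on all earlier rounds, all current masks, and that client's earlier replies.
- After $Q$ rounds it outputs any point $\hat\theta$.

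Let $\mathcal E$ be the infimum over algorithms of the supremum of $\mathbb E\|\nabla F(\hat\theta)\|^2$ over all dimensions, initial models, losses, oracles and policies satisfying Assumptions 1–3. Define

$$\Psi(\lambda)=\|\lambda\|\,\sigma\sqrt{\frac{L\Delta}{TQ}}+B(\lambda)L\Delta+B(\lambda)^2L^2R^2,\qquad \Psi_*=\min_{\text{covers }\lambda}\Psi(\lambda).$$

Let $\nu\ge2$ be the least number of members of $\mathcal H$ with empty intersection, with $\nu=\infty$ if there are no such members. Put $T_*=\min\{T,\nu-1\}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every coverage pattern and all parameter values,*

$$c\min\left\{L\Delta,\ \frac{L\Delta}{T_*Q}+\Psi_*\right\}\ \le\ \mathcal E\ \le\ 30\min\left\{L\Delta,\ \frac{L\Delta}{Q}+\Psi_*\right\}.$$

*The upper bound is achieved by Algorithm 1 or by returning $\theta_{\rm in}$.*

**Remark 5. Tightness.** The bounds match for all parameters if $T=1$ or if $\mathcal H$ has two disjoint members. Since $\|\lambda\|\ge N^{-1/2}$, they also match for every pattern once $Q\ge NTL\Delta/\sigma^2$. Otherwise, a factor of at most $T_*$ in the $1/Q$ term remains open.

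**Remark 6. Exact convergence.** We have $\mathcal E\to0$ as $Q\to\infty$ if and only if some client belongs to every member of $\mathcal H$. Unit weight on such a client gives $B=0$. If there is none, the uniform $\pi$ makes every $\kappa_n(\pi)$ positive, so $B$ is bounded away from zero.

**Remark 7. Scope.** The lower bound is a worst-case statement. It uses a large dimension, an adversarial policy, and noise distributions that differ between clients. The pruning and noise assumptions of [1] permit all three.

## 5 Examples

We evaluate the rate for three patterns, with $\delta_n=\delta$.

**Minimum coverage $\Gamma$.** Averaging the constraints shows that every cover has $\tau\ge N/\Gamma$. By Cauchy–Schwarz, and by taking $\pi$ uniform,

$$\|\lambda\|^2\ge\frac N{\Gamma^2},\qquad B^2\ge\frac N\Gamma\min\Big\{\delta^2,1-\frac\Gamma N\Big\}.$$

Both are equalities at $\lambda_n=1/\Gamma$. For $\Gamma\le N/2$ we have $T_*=1$, which gives (2).

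**Unequal groups.** Let $\mathcal H$ be a partition of the clients into $k\ge2$ groups of sizes $\Gamma_1,\dots,\Gamma_k$, and let $\delta^2\le1/2$. The optimal cover has weight $1/\Gamma_j$ on each client of group $j$. Hence $\|\lambda\|^2=\sum_j1/\Gamma_j$ and $B^2=k\delta^2$. For sizes $1$ and $N-1$, these are at most $2$ and $2\delta^2$. The corresponding constants in [1, 2] are $N$ and $N\delta^2$.

**One full-size client.** Let $\mathcal H=\{\{1\}\cup A,\{1\}\cup A'\}$, where $A,A'$ split the other clients equally, and let $\delta^2\le1/2$. Every cover puts weight at least $1/2$ on client 1 or on each of $A,A'$. Hence

$$\Psi_*\asymp\min\left\{\sigma\sqrt{\frac{L\Delta}{TQ}},\ \ \sigma\sqrt{\frac{L\Delta}{NTQ}}+\delta L\Delta+\delta^2L^2R^2\right\}.$$

In the worst case, pruned clients help only while their pruning error is below the sampling error of the full-size client.

## 6 Conclusion

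We gave a guarantee for FL with arbitrary adaptive pruning that depends only on the problem data. Its statistical and pruning terms are minimax optimal for every coverage pattern, and a fractional cover supplies the optimal aggregation weights. The remaining $1/Q$ gap and the optimal non-IID rate are open.

## References

[1] H. Zhou, T. Lan, G. Venkataramani, W. Ding. On the convergence of heterogeneous federated learning with arbitrary adaptive online model pruning. arXiv:2201.11803.

[2] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS 2023.

[3] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[4] Y. Wang et al. Theoretical convergence guaranteed resource-adaptive federated learning with mixed heterogeneity. KDD 2023.

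[5] F. Wu et al. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. arXiv:2407.19389.

[6] G. Hu, Y. Teng, P. Wu, S. Ma. CA-HFP: Curvature-aware heterogeneous federated pruning with model reconstruction. arXiv:2603.12591.

[7] T. Lin, S. Stich, L. Barba, D. Dmitriev, M. Jaggi. Dynamic model pruning with feedback. ICLR 2020.

[8] A. Khaled, P. Richtárik. Gradient descent with compressed iterates. arXiv:1909.04716.

[9] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

[10] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. 2020.

[11] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML 2020.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[13] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

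[14] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[15] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.

[16] A. Shyam, B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553.

## Appendix A: Proof of the Upper Bounds

### A.1 Problem summary and notations

Let $\mathbb E_q$ condition on the history up to and including the masks of round $q$. Assumption 2 gives $\sum_nW_{q,n}=I$ and $0\preceq W_{q,n}\preceq\lambda_nI$. Jensen's inequality in each coordinate then yields, for any vectors $x_n$,

$$\Big\|\sum_nW_{q,n}x_n\Big\|^2\le\sum_n\lambda_n\|x_n\|^2. \tag{5}$$

Write the update as $\theta_{q+1}=\theta_q-\eta(v_q+\varepsilon_q)$, where

$$v_q=\frac1T\sum_{t<T}\sum_nW_{q,n}\nabla F(\theta_{q,n,t})$$

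and $\varepsilon_q$ is the same weighted average of the gradient noises. These noises are martingale differences, so $\mathbb E_q\varepsilon_q=0$ and $\mathbb E_q\|\varepsilon_q\|^2\le V$. All iterates have finite second moments, by induction.

### A.2 Convergence analysis

**Lemma 1.** *Let $r_n=\|\theta_q-\theta_q\odot m_{q,n}\|$. Then $\sum_n\lambda_nr_n^2\le B^2\|\theta_q\|^2$.*

*Proof.* Assume $\theta_q\ne0$. For each parameter $i$, choose $S(i)\in\mathcal H$ contained in $\mathcal N_q^{(i)}$. Let $\pi$ be the law of $S(i)$ when $i$ is drawn with probability proportional to $(\theta_q^{(i)})^2$. Client $n$ loses parameter $i$ only if $n\notin S(i)$. Together with Assumption 2, this gives $r_n^2\le\kappa_n(\pi)\|\theta_q\|^2$. ∎

**Lemma 2.** *If $\gamma\le1/(5LT\sqrt\tau)$, then*

$$\mathbb E_q\|v_q-\nabla F(\theta_q)\|^2\le2L^2B^2\|\theta_q\|^2+\tfrac13\|\nabla F(\theta_q)\|^2+6\tau L^2\gamma^2T\sigma^2.$$

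*Proof.* Let $D_n=\max_{t<T}\mathbb E_q\|\theta_{q,n,t}-\theta_q\|^2$. Pruning and local training change disjoint sets of coordinates. Split each stochastic gradient into $\nabla F(\theta_q)$, a gradient difference, and noise. This gives

$$D_n\le r_n^2+3\gamma^2\big(T^2\|\nabla F(\theta_q)\|^2+T^2L^2D_n+T\sigma^2\big).$$

Since $\tau\ge1$, we have $3\gamma^2T^2L^2\le1/2$, and so

$$D_n\le2r_n^2+6\gamma^2T^2\|\nabla F(\theta_q)\|^2+6\gamma^2T\sigma^2. \tag{6}$$

By (5) and smoothness, the left side of the lemma is at most $L^2\sum_n\lambda_nD_n$. Now use (6), Lemma 1 and $6\tau L^2\gamma^2T^2\le1/3$. ∎

**Proof of Theorem 1.** By smoothness,

$$\mathbb E_qF(\theta_{q+1})\le F(\theta_q)-\eta\,\mathbb E_q\langle\nabla F(\theta_q),v_q\rangle+L\eta^2\big(\mathbb E_q\|v_q\|^2+V\big).$$

Let $X$, $Y$ and $Z$ be the averages over $q<Q$ of $\mathbb E\|\nabla F(\theta_q)\|^2$, $\mathbb E\|v_q\|^2$ and $\mathbb E\|\theta_q\|^2$. Apply $2\langle a,v\rangle=\|a\|^2+\|v\|^2-\|a-v\|^2$, the bound $L\eta\le1/4$ and Lemma 2. Summing over $q$ gives

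$$\tfrac23X+\tfrac12Y\le2E_0+2L^2B^2Z. \tag{7}$$

Dropping $Y$ proves (3).

For (4), write $\theta_q=\theta_0-\eta\sum_{k<q}v_k-\eta\sum_{k<q}\varepsilon_k$. The $\varepsilon_k$ are orthogonal in $L^2$, so

$$Z\le3R^2+3\eta^2Q^2Y+3\eta^2QV.$$

Using $LB\eta Q\le1/4$ and $B\le1$,

$$2L^2B^2Z\le6L^2B^2R^2+\tfrac38Y+\tfrac32L\eta V.$$

The left side of (7) absorbs $\frac38Y$, and $L\eta V\le E_0$. Hence $\frac23X\le\frac72E_0+6L^2B^2R^2$, which implies (4). ∎

**Proof of Remark 4.** Inequality (6) holds with $\nabla F_n$ in place of $\nabla F$, and $\|\nabla F_n\|^2\le2\|\nabla F\|^2+2\zeta^2$. The left side of Lemma 2 is now at most $2\bar\zeta^2+2L^2\sum_n\lambda_nD_n$. So that lemma holds with $(\sqrt2B,4\tau)$ and the extra term $2\bar\zeta^2+24\tau L^2\gamma^2T^2\zeta^2$. The rest is unchanged. ∎

**Proof of the upper bound in Theorem 2.** Returning $\theta_{\rm in}$ gives a squared gradient of at most $2L\Delta$. We may therefore assume $L\Delta/Q+\Psi_*\le L\Delta$, so that an optimal cover has $B\le1$. Choose

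$$\eta=\min\left\{\frac1{4L},\ \frac1{4LBQ},\ \sqrt{\frac{\Delta}{LVQ}}\right\},$$

and an admissible $\gamma$ with $3\tau L^2\gamma^2T\sigma^2\le L\Delta/Q$. Then $E_0\le5L\Delta/Q+4BL\Delta+2\sqrt{L\Delta V/Q}$, and (4) gives the claim. ∎

## Appendix B: Proof of the Lower Bound

The proof has three parts.

- We build a loss from chains of hidden links. Its gradient is large until most chains are completed (Lemmas 3 and 4).
- We weight the chains by duality. Admissible masks then hide the next link from some clients, and noise slows the others (Lemmas 5 and 6).
- We show that an algorithm is unlikely to skip a link (Lemma 7).

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'>0$ on $(0,1)$. The integer $K$ is chosen last. It is sufficiently large and does not depend on the algorithm.

### B.1 The loss

An *address* is an element of $\mathcal A=[K]^{Q+1}$, with digits numbered $0,\dots,Q$. A chain has $\ell$ links, with variables $y_j\in\mathbb R^{\mathcal A}$ and hidden addresses $h_j$. Let $\mathbf 1_h$ be the basis vector at $h$, and put $s_j=\|y_j-6\cdot\mathbf 1_{h_j}\|$. Define

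$$U(y)=\sum_{j=1}^\ell\Big[M\psi(s_j^2/16)+(\|y_j\|-6)_+^2\Big],\qquad H(y)=\sum_{j=1}^\ell H_j(y),$$

$$H_j(y)=\Big[1-\psi\Big(\sum_{k<j}(s_k-1)_+^2\Big)\Big]\,\psi\Big(\frac{s_j^2-4}{500}\Big).$$

We call $M\psi(s_j^2/16)$ the $j$th *well*.

**Lemma 3.** *For a suitable absolute constant $M$, the following hold.*

1. *$U\ge0$, $U(0)\le M\ell$ and $0\le H\le1$. The gradient $\nabla H$ is bounded, and $\nabla H$ and $\nabla U$ are Lipschitz, all with absolute constants.*
2. *If $s_\ell>1$, then $\|\nabla(U+H)(y)\|\ge c_1$ for an absolute $c_1>0$.*
3. *If $s_j>4$ for all $j>k$, then near $y$ the wells with $j>k$ are constant, and $H_j=0$ for $j>k+1$.*

*Proof.* (1) Let $D$ be the squared distance to a closed convex set. Then $\nabla D$ is 2-Lipschitz and $\|\nabla D\|=2\sqrt D$. Hence, if $\chi$ is smooth and constant for large arguments, $\chi\circ D$ is bounded and has a bounded Lipschitz gradient, with constants depending only on $\chi$. Each well and both factors of $H_j$ have this form. Also, $(\|y_j\|-6)_+^2$ is itself such a $D$. The function $U$ is separable, which settles its claims.

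If $H_j(y)\neq0$, then $s_j>2$, so all later terms vanish. Thus at most one $H_j$ is nonzero at any point. Since $H_j\ge0$, its gradient vanishes wherever it does. At most two terms therefore contribute to $\nabla H(y)-\nabla H(y')$, and the claims on $H$ follow.

(2) Take the first $j$ with $s_j>1$, and differentiate in the direction $(y_j-6\cdot\mathbf 1_{h_j})/s_j$ of block $j$. The penalty $(\|y_j\|-6)_+^2$ is convex and vanishes at $6\cdot\mathbf 1_{h_j}$, so it contributes at least $(s_j-12)_+^2/s_j$. The well contributes a nonnegative amount.

If $s_j\le3$, the well contributes at least a fixed multiple of $M$. Choose $M$ so that this exceeds $1+\sup\|\nabla H\|$.

If $s_j>3$, then $H=\psi((s_j^2-4)/500)$ locally along this direction. Its derivative is nonnegative, and is bounded away from zero for $s_j\le20$. For $s_j>20$, the penalty contributes at least 1.

(3) This follows directly from the definitions. ∎

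Now take chains indexed by a finite set $\mathcal I$, with weights $p_i>0$ summing to 1. Chain $i$ has addresses $h_{i,j}$, functions $U^i,H^i$, distances $s^i_j$, and model parameters $z^i=\sqrt{p_i}\,y^i$.

We add a *core* variable $x\in\mathbb R^\Omega$, where $\Omega=[K]\times[K]^{\mathcal I}$ has elements $(\omega_0,(\omega_i)_{i\in\mathcal I})$. Let $\mathsf E_0$ be the orthogonal projection onto vectors depending only on $\omega_0$. Let $\mathsf E_i$ project onto those depending only on $(\omega_0,\omega_i)$. Both act by averaging over the other indices. Since $\mathsf E_i\mathsf E_{i'}=\mathsf E_0$ for $i\ne i'$, the projections $\Pi_i=\mathsf E_i-\mathsf E_0$ are mutually orthogonal.

Let $\mathbf e\in\mathbb R^\Omega$ be the positive constant unit vector. Given $\tilde R\ge0$, put

$$\rho=\tilde R+16\ell,\qquad u=x-\rho\mathbf e,\qquad w_i=\big(u,\ \Pi_iu/\sqrt{p_i}\big).$$

With the *gate* $G(w)=1-\psi(\|w\|^2-1)$, define

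$$\Phi_i=p_i\,G(w_i)H^i(y^i),\qquad \tilde F(x,z)=M'\sqrt{1+\|u\|^2}+\sum_i\big[p_iU^i(y^i)+\Phi_i\big].$$

The initial point is $\tilde\theta_{\rm in}=(\tilde R\mathbf e,0)$.

**Lemma 4.** *There are absolute constants $M'$, $C\ge1$ and $c_2>0$ such that:*

1. *$\tilde F$ is nonnegative and $C$-smooth, and $\tilde F(\tilde\theta_{\rm in})\le C\ell$.*
2. *$\|\sum_{i\in\mathcal I'}\nabla\Phi_i\|^2\le C\sum_{i\in\mathcal I'}p_i$ for every $\mathcal I'\subseteq\mathcal I$.*
3. *If the chains with $s^i_\ell>1$ have total weight at least $1/2$, then $\|\nabla\tilde F\|^2\ge c_2$.*

*Proof.* Let $\Lambda_i$ be the linear part of $(x,z)\mapsto(w_i,y^i)$. Orthogonality gives $\sum_ip_i\|\Lambda_iv\|^2\le2\|v\|^2$. Taking adjoints,

$$\Big\|\sum_ip_i\Lambda_i^\top v_i\Big\|^2\le2\sum_ip_i\|v_i\|^2.$$

By Lemma 3, $G(w)H(y)$ has a bounded Lipschitz gradient with absolute constants. The two inequalities therefore give smoothness. They also give part 2, with a constant independent of $M'$. The initial value is at most $M'(1+16\ell)+M\ell+1$.

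For part 3, first suppose $\|u\|\ge1/4$. Then $\|\nabla_x\tilde F\|\ge M'/\sqrt{17}-\|\sum_i\nabla\Phi_i\|$, which is at least 1 for large $M'$.

Otherwise $\sum_ip_i\|w_i\|^2\le1/8$. So chains of total weight at least $3/8$ have both $G(w_i)=1$ and $s^i_\ell>1$. Each such chain has $\|\nabla_{z^i}\tilde F\|^2\ge p_ic_1^2$. ∎

### B.2 The weights and the masks

**Lemma 5.** *Let $a,b>0$, and suppose every cover has $\|\lambda\|\ge a$ or $B(\lambda)^2\ge b$. Then there are distributions $p,\pi$ on $\mathcal H$ with the following property. Put $P_n=p\{S:n\in S\}$, and call client $n$ **blind** if $P_n\le2\kappa_n(\pi)/b$. Then*

$$\sum_{n\text{ not blind}}P_n^2\le4/a^2.$$

*Proof.* Every cover satisfies

$$\max_{v\ge0,\ \|v\|\le1,\ \pi}\ \sum_n\lambda_n\Big(\frac{v_n}a+\frac{\kappa_n(\pi)}b\Big)\ge1.$$

The sum is continuous, linear in $\lambda$ and concave in $(v,\pi)$. By the minimax theorem, one pair $(v,\pi)$ makes it at least 1 for all covers in $[0,1]^N$. Truncating at 1 preserves covers, so the same holds for all covers.

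Linear programming duality now gives weights $p_S\ge0$ of total at least 1 with $\sum_{S\ni n}p_S\le v_n/a+\kappa_n(\pi)/b$. Normalize them to sum to 1. A client that is not blind then has $P_n\le2v_n/a$. ∎

When using Lemma 5, we take one chain for each set $S_i$ in the support of $p$, with weight $p_i=p_{S_i}$.

**Lemma 6.** *Suppose Lemma 5 applies with $b=512/\rho^2$. For every $x\in\mathbb R^\Omega$, there are masks on the core, independent of the addresses, such that:*

1. *Every core coordinate is kept by all clients in some member of $\mathcal H$.*
2. *Client $n$ loses at most $\delta_n^2\|x\|^2/4$ of the squared norm of $x$.*
3. *If $n\in S_i$ is blind, then $G(w_i)$ vanishes near every point supported on the mask of $n$.*

*Proof.* Call the squared norm of $x$ on a set its *mass*. Let $\bar\pi=(p+\pi)/2$. Every blind client satisfies $\bar\pi\{S:n\notin S\}\ge b/8$. Indeed, if $P_n\le1/2$, this probability is at least $1/4$, and $b\le2$. If $P_n>1/2$, blindness gives $\kappa_n(\pi)\ge b/4$.

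At least $K/2$ values of $\omega_0$ have mass at most $2\|x\|^2/K$. Among these, choose disjoint sets $J_S$, for $S\in\mathcal H$, of size $\lfloor K\bar\pi(S)/2\rfloor$. For large $K$, this size is at least $K\bar\pi(S)/4$. For blind $n$, put

$$J_n=\bigcup_{S\not\ni n}J_S,\qquad \mu_n=\frac{|J_n|}K\ge\frac b{32}=\frac{16}{\rho^2}.$$

For each $i$ with $n\in S_i$, let $f=K^{-1}\lceil16Kp_i/(\rho^2\mu_n)\rceil\le1$. For large $K$,

$$16p_i\le\rho^2\mu_nf\le32p_i.$$

Let $A_{n,i}$ consist of the $fK$ values of $\omega_i$ with least mass inside $\{\omega_0\in J_n\}$. Remove from client $n$ the set

$$E_{n,i}=\{\omega_0\in J_n,\ \omega_i\in A_{n,i}\}.$$

Clients that are not blind keep the whole core.

A coordinate with $\omega_0\in J_S$ is kept by all of $S$. A coordinate with $\omega_0$ in no $J_S$ is kept by everyone. This proves part 1.

The mass of $E_{n,i}$ is at most $2f\mu_n\|x\|^2\le64p_i\|x\|^2/\rho^2$. Summing over $i$ with $n\in S_i$ gives at most $bP_n\|x\|^2/8\le\delta_n^2\|x\|^2/4$. This proves part 2.

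For part 3, let $x'$ vanish on $E=E_{n,i}$ and put $u=x'-\rho\mathbf e$. It suffices to show $\|w_i\|\ge2$, so assume $\|u\|<2$. Membership in $E$ depends only on $(\omega_0,\omega_i)$, so $\mathsf E_iu=-\rho\mathbf e$ on $E$. This restriction has norm $\rho\sqrt{f\mu_n}$. The restriction of $\mathsf E_0u$ to $E$ has norm at most $\sqrt f\|u\|$. Since $\rho\sqrt{\mu_n}\ge4$,

$$\|\Pi_iu\|\ge\sqrt f\,(\rho\sqrt{\mu_n}-2)\ge\tfrac12\rho\sqrt{f\mu_n}\ge2\sqrt{p_i}.$$

Hence $\|w_i\|\ge2$. ∎

Each link $(i,j)$ has an *owner set* $S_{i,j}\in\mathcal H$, and each query has a coin $\xi\in\{0,1\}$. We use two configurations.

**Configuration I.** There is one chain. Its owner sets cycle through $\nu$ sets with empty intersection, or are constant if $\nu=\infty$. No client is blind, the core is unpruned, gradients are exact, and every coin is 1.

**Configuration II.** The chains and blind clients come from Lemma 5, and $S_{i,j}=S_i$. The core masks come from Lemma 6, applied to the core of $\theta_q$. Client $n$ has independent coins $\xi\sim\mathrm{Bernoulli}(\alpha_n)$ and the unbiased oracle

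$$\tilde g_n=\nabla\tilde F+\Big(\frac{\xi}{\alpha_n}-1\Big)\sum_{i:\,n\in S_i}\nabla\Phi_i. \tag{8}$$

By Lemma 4, its variance is at most $CP_n(1/\alpha_n-1)$.

In both configurations, the chain variables are pruned as follows. The *round-$q$ slice* of link $(i,j)$ is the set of its coordinates whose digit $q$ agrees with that of $h_{i,j}$. Let $\beta=\min_n\delta_n^2/(2\ell|\mathcal I|)$. If $\theta_q$ has squared norm at most $\beta\|\theta_q\|^2$ on this slice, remove the slice from every client outside $S_{i,j}$. Otherwise remove nothing from that link.

Owners keep their links, and client $n$ loses at most $(\frac12+\frac14)\delta_n^2\|\theta_q\|^2$ in total. So Assumption 2 holds for every choice of $\theta_q$.

### B.3 Progress of an arbitrary algorithm

Set $k_i(0)=0$. In round $q$, each client starts a counter for chain $i$ at $k_i(q)$. After a query, a counter with value $k<\ell$ increases by one if the client lies in $S_{i,k+1}$, is not blind, and has coin 1. Let $k_i(q+1)$ be the largest final counter. The counters depend only on the coins.

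**Lemma 7.** *Draw all addresses independently and uniformly. Condition on the coins and the algorithm's random seed. With probability at least $3/4$, the output has $s^i_\ell>4$ for every $i$ with $k_i(Q)<\ell$.*

*Proof.* Define an ideal run by two changes.

- In round $q$, the slices of links $j>k_i(q)$ are removed from non-owners without testing their norm.
- When a query has counter $k$ for chain $i$, its reply omits that chain's wells with $j>k$ and terms $H_j^i$ with $j>k+1$.

Given the mask, an ideal reply can involve $h_{i,k+1}$ only if the counter increases. There are three other cases to check.

- If $n\notin S_{i,k+1}$, the coordinate $h_{i,k+1}$ is pruned. On the client's subspace, $(s^i_{k+1})^2=\|y^i_{k+1}\|^2+36$. A masked gradient depends only on the restriction of the function to this subspace.
- If $n\in S_{i,k+1}$ is blind, the gate vanishes near the query by Lemma 6.
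- If $n\in S_{i,k+1}$ has coin 0, then $\nabla\Phi_i$ cancels in (8).

By induction, in the ideal run $\theta_q$ depends only on the addresses $h_{i,j}$ with $j\le k_i(q)$ and on the digits below $q$ of the others. Each query depends only on the addresses up to its counters and on the digits below $Q$ of the others. The same holds for the output, with counters $k_i(Q)$.

We bound the probabilities of two kinds of bad event in the ideal run.

*(a) A query or the output has $s^i_j\le4$ for some $j$ above its counter.* The points $6\cdot\mathbf 1_h$ are more than 8 apart, so at most one lies within distance 4 of $y^i_j$. Digit $Q$ of $h_{i,j}$ is independent of $y^i_j$. Each such event has probability at most $1/K$.

*(b) A round-$q$ slice with $j>k_i(q)$ fails the norm test.* At most $1/\beta$ of the $K$ candidate slices fail, and digit $q$ of $h_{i,j}$ is independent of $\theta_q$. Each such event has probability at most $1/(\beta K)$.

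The total probability is at most $\ell|\mathcal I|(QNT+1+Q/\beta)/K$, which is at most $1/4$ for large $K$. If no bad event occurs, Lemma 3(3) and induction over the interaction show that the real and ideal runs have the same masks, replies and output. The absence of (a) gives the claim. ∎

### B.4 Proof of the main result

Put

$$\mathcal R=\min\Big\{L\Delta,\frac{L\Delta}{T_*Q}+\Psi_*\Big\},\qquad c_0=\frac1{2060\,C^2},\qquad \epsilon^2=c_0\mathcal R,$$

$$r=\frac{C\epsilon}L,\qquad \tilde R=\frac Rr,\qquad \ell=\Big\lfloor\frac{L\Delta}{C^2\epsilon^2}\Big\rfloor\ge\frac{L\Delta}{2C^2\epsilon^2}\ge1.$$

Define $F(\theta)=\epsilon r\tilde F(\theta/r)$ and $\theta_{\rm in}=r\tilde\theta_{\rm in}$. Apply the policy and the oracles at $\theta/r$, multiplying replies by $\epsilon$. Lemma 4(1) gives Assumption 1. We will choose the configuration so that

$$\mathbb E\sum_ip_ik_i(Q)\le\ell/8. \tag{9}$$

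**Case 1: $\mathcal R\le2L\Delta/(T_*Q)$.** Use Configuration I. No client owns $\nu$ consecutive links, so a counter increases at most $T_*$ times per round. Since $\ell\ge T_*Q/(4C^2c_0)\ge8T_*Q$, inequality (9) holds.

**Case 2: $\mathcal R>2L\Delta/(T_*Q)$.** Now $\Psi_*\ge\mathcal R/2$. Let $b=512/\rho^2$. If a cover has $B^2<b$, then $\rho\ge16\ell$ and $\rho\ge R/r$ give

$$BL\Delta+B^2L^2R^2\le\frac{\sqrt2L\Delta}{\ell}+512L^2r^2\le515\,C^2\epsilon^2=\frac{\mathcal R}4.$$

Such a cover must therefore satisfy

$$\|\lambda\|\ge a:=\frac{\mathcal R}{4\sigma}\sqrt{\frac{TQ}{L\Delta}}.$$

So Lemma 5 applies. Use Configuration II with $\alpha_n=\min\{1,CP_n\epsilon^2/\sigma^2\}$, taking $\alpha_n=1$ if $P_n=0$. The scaled oracles have variance at most $\sigma^2$, so Assumption 3 holds. Counting successful coins,

$$\mathbb E\sum_ip_ik_i(Q)\le QT\sum_{n\text{ not blind}}P_n\alpha_n\le\frac{4CQT\epsilon^2}{\sigma^2a^2}=\frac{64Cc_0^2L\Delta}{\epsilon^2}\le128\,C^3c_0^2\,\ell\le\frac\ell8.$$

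**Combining the bounds.** By (9), the chains with $k_i(Q)=\ell$ have expected total weight at most $1/8$. By Markov's inequality, their weight exceeds $1/2$ with probability at most $1/4$. Lemmas 7 and 4(3) then give $\|\nabla F(\hat\theta)\|^2\ge c_2\epsilon^2$ with probability at least $1/2$.

Averaging over the addresses, every algorithm has an instance on which

$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge\tfrac12c_0c_2\,\mathcal R.$$

This proves Theorem 2. ∎
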